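\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=black]{hyperref}

\newcommand{\nj}[1]{\langle #1\rangle}
\newcommand{\dist}{{\rm dist}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\va}{{\bm a}}
\newcommand{\vd}{{\bm d}}
\newcommand{\ve}{{\bm e}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vh}{{\bm h}}
\newcommand{\vr}{{\bm r}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vw}{{\bm w}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
\newcommand{\vo}{{\bm\omega}}
\newcommand{\vxi}{{\bm\xi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
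\begin{frontmatter}
\title{The Message Passing Threshold Is a Barrier for Real Gaussian Phase Retrieval with Limited Memory and Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a uniformly random unit vector $\vx\in\R^n$ from $m$ real Gaussian measurements $y_i=|\nj{\va_i,\vx}|$. We consider all algorithms that keep $s$ bits and read the data $p$ times in a fixed order, such as Reshaped Wirtinger Flow in finite precision. Without these limits $n+1$ measurements suffice, whereas approximate message passing needs $\alpha_*n$ of them, where $\alpha_*\approx1.13$. We prove that if $m\le\alpha n$ for a fixed $\alpha<\alpha_*$, then every algorithm with $p^2(s+n\log n)\le c(\alpha)n^2$ stays at a constant distance from $\pm\vx$ with probability $1-e^{-\Omega(n)}$, whatever its running time. Above $\alpha_*$, known algorithms reach any fixed accuracy with $O(\log n)$ passes and $O(n\log n)$ bits, so the threshold is sharp. The result follows from a bound on the attainable correlation that holds for every real Gaussian single-index model. For phase retrieval with $m\le1.07n$, we also show that an error below $1/7$ requires $ps=\Omega(n^2)$, which is the optimal order.
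\end{abstract}
\end{frontmatter}

\section{Introduction}
\subsection{Background and motivation}
In phase retrieval, an unknown vector $\vx\in\R^n$ has to be reconstructed, up to sign, from
\begin{equation}\label{problem}
y_i=|\nj{\va_i,\vx}|,\qquad i=1,\ldots,m,
\end{equation}
where the vectors $\va_i$ are known. The problem comes from crystallography and optics, where detectors record only intensities. It was first attacked by alternating projections \cite{GS,Fienup}. Guarantees for Gaussian $\va_i$ came later, for convex relaxation \cite{CSV} and then for gradient methods such as Wirtinger Flow \cite{CLS} and Reshaped Wirtinger Flow (RWF) \cite{ZZLC}.

Li, Peng, Xia and Huang \cite{LPXH} study RWF from a random starting point. They divide the measurements into blocks $\mathcal I_1,\ldots,\mathcal I_K$ and visit the blocks in turn, with the update
\begin{equation}\label{rwf}
\vz\leftarrow\vz-\frac{\mu}{|\mathcal I_j|}\sum_{i\in\mathcal I_j}\big(|\nj{\va_i,\vz}|-y_i\big)\,{\rm sign}(\nj{\va_i,\vz})\,\va_i .
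\end{equation}
Their theorem gives convergence in logarithmically many steps from $n\,{\rm polylog}(n)$ measurements, and they suggest that this number can be reduced. The scheme is attractive because it looks at one block at a time, carries a single vector between blocks, and takes few steps. How few measurements can suffice for \emph{any} method with these three features?

There are two natural candidates for the answer. Lattice reduction recovers $\vx$ in polynomial time from $n+1$ noiseless measurements \cite{AHSS,SZB}, but it works on the whole measurement matrix at once. Approximate message passing (AMP) has all three features, but it needs $m\approx1.13n$ \cite{BKMMZ,MLKZ}. The range between the two is called the hard phase. It is known to be hard for first-order methods that run for a bounded number of iterations \cite{CMW,MW}. That does not cover \eqref{rwf}, which needs a growing number of iterations just to leave the neighborhood of $\vx^\perp$. Moreover, the lattice algorithm rules out a hardness theorem based on polynomial running time alone.

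\subsection{Our contributions}
We prove that the AMP threshold is the answer. Consider an algorithm that makes $p$ passes in a fixed order with $s$ bits of memory, where $p^2(s+n\log n)\le cn^2$. For Gaussian measurements and a uniformly random unit signal, its correlation with $\vx$ cannot exceed any level at which the AMP recursion would decrease (Theorem \ref{main}). Hence it fails at every fixed sampling ratio below $\alpha_*\approx1.13$. With $O(n\log n)$ bits, this covers up to $c\sqrt{n/\log n}$ passes. Nothing is assumed about the loss, the initialization, the smoothness of the updates or their running time. The bound on the correlation also holds when $|\cdot|$ in \eqref{problem} is replaced by any other link function, with or without noise. For \eqref{problem} with $m\le1.07n$ we obtain the stronger requirement $ps=\Omega(n^2)$ (Theorem \ref{second}).

The proof has two parts. In the first, we let the algorithm disclose each block on a growing subspace $W$ of small dimension. The subspace is chosen so that, outside it, the block still looks Gaussian in every direction.

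In the second part, we compare the likelihood of the observations with the prior probability that $\vx$ has a large projection on $W$. The difficulty is that a block may choose new directions after seeing all its own data, so the Gaussian conditioning used for AMP does not apply to them. We therefore separate two kinds of increments of $P_W\vx$. Those produced by other blocks act on a given block like Brownian increments. Those produced by the block itself are arbitrary, but the likelihood they gain is at most the prior probability they cost, because a small block has nearly orthogonal rows. One exponential tilt then gives exactly the AMP condition.

\subsection{Related work}
Random initialization was analyzed for Wirtinger Flow by Chen et al.\ \cite{CCFM}, for stochastic gradient descent on the amplitude loss by Tan and Vershynin \cite{TV}, and for AMP by Chen, Shen and Xu \cite{CSX}. The work closest to ours in its conclusion is that of Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MW}. They prove that AMP is optimal among first-order methods with Lipschitz updates and a number of iterations independent of $n$.

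Memory lower bounds for learning include those of Raz \cite{Raz} for parities, Sharan et al.\ \cite{SSV} for one-pass linear regression, and Dagan et al.\ \cite{DKS} for null vectors. Dudeja and Hsu \cite{DH} and Garg et al.\ \cite{GHPS} treat several passes for planted problems, and \cite{MST} treats one pass for problems with a hidden direction. These results concern the order of growth of the resources. To our knowledge, none locates the AMP threshold or shows that $1.01n$ measurements are insufficient in \eqref{problem}.

Our first step is a Gaussian version of the density-restoring partitions of G\"o\"os et al.\ \cite{GLMWZ,GPW}, with directions in place of coordinates. Conditioning a Gaussian matrix on its products goes back, in this context, to Bolthausen \cite{Bol}. Simchowitz et al.\ \cite{SER} used likelihood ratios to bound correlations in a matrix--vector query model. The drift in \eqref{catchup} below is the Onsager correction of AMP.

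\subsection{Notations}
The matrix $A$ has rows $\va_i^\top$, and $A_j$ consists of the rows in $\mathcal I_j$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\mathcal S^{n-1}$ is the unit sphere, and $P_W$ is the orthogonal projection on $W$. We put $\dist(\vz,\vx)=\min_\pm\|\vz\pm\vx\|$. The density of $\mathcal N(\bm0,\sigma\bm I)$, in the dimension of its argument, is $\gamma_\sigma$; convolution with $\gamma_0$ is the identity. Logarithms are natural.

\subsection{Organization}
Section \ref{sec:main} defines the class of algorithms and states the results. Section \ref{sec:proof} derives them from two lemmas. Section \ref{sec:num} evaluates the constants, and Section \ref{sec:disc} discusses open questions. Section \ref{sec:prelim} collects auxiliary facts. The two lemmas are proved in Sections \ref{sec:dense} and \ref{sec:energy}.

\section{Algorithm and main results}\label{sec:main}
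Throughout, $\vx$ is uniform on $\mathcal S^{n-1}$, and the $\va_i\sim\mathcal N(\bm0,\bm I_n)$ are independent of each other and of $\vx$. We allow any single-index observations
\begin{equation}\label{model}
y_i=\varphi(\nj{\va_i,\vx},\nu_i),\qquad i=1,\ldots,m,\qquad m\le\alpha n .
\end{equation}
Here $\varphi$ is a real Borel function, and the noise variables $\nu_i$ are i.i.d.\ and independent of $(A,\vx)$. Neither $\varphi$ nor the noise law depends on $n$. Problem \eqref{problem} is the case $\varphi(u,\nu)=|u|$.

\begin{algorithm}[!ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{A general block algorithm with parameters $(K,T,s)$}\label{alg}
\begin{algorithmic}
\REQUIRE The exact vector $\vy$; a fixed partition of $\{1,\ldots,m\}$ into blocks $\mathcal I_1,\ldots,\mathcal I_K$ of size at most $b=2\alpha n/K$.
\FOR{$k=1,\ldots,T$}
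\STATE Choose a block $j_k$ as a function of $\vy,M_1,\ldots,M_{k-1}$.
\STATE Compute $M_k\in\{0,1\}^s$ as a function of $\vy,M_1,\ldots,M_{k-1}$ and $A_{j_k}$.
\ENDFOR
\ENSURE A unit vector $\vz$, computed from $\vy,M_1,\ldots,M_T$.
\end{algorithmic}
\end{algorithm}

The functions in Algorithm \ref{alg} are arbitrary Borel functions and may use independent randomness. A \emph{$p$-pass algorithm with $s$ bits} reads the pairs $(\va_i,y_i)$ in a fixed order $p$ times, keeps $s$ bits between consecutive pairs, and computes $\vz$ from its final state. Cutting the data into $K$ consecutive blocks shows that it is a block algorithm with $T=Kp$, for every fixed $K$ and all large $n$.

For $q\in(0,1)$, let $\omega\sim\mathcal N(0,q)$ and $u-\omega\sim\mathcal N(0,1-q)$ be independent, and let $y=\varphi(u,\nu)$. Define
\begin{equation}\label{fisher}
\zeta=\frac{u-\omega}{1-q},\qquad J(q)=\E\big[\,\E[\zeta\mid\omega,y]^2\,\big].
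\end{equation}
The state evolution of Bayes-optimal AMP is the recursion
\begin{equation}\label{se}
\frac{q_{t+1}}{1-q_{t+1}}=\alpha J(q_t)
\end{equation}
for the squared correlation between the iterate and $\vx$ \cite{BKMMZ}.

\begin{theorem}\label{main}
Fix a model \eqref{model}, $\alpha>0$ and $q\in(0,1)$ such that
\begin{equation}\label{cond}
\alpha J(q)<\frac{q}{1-q}.
\end{equation}
For every sufficiently large constant $K$ there is $c>0$ such that, for all large $n$, every block algorithm with $T^2(s+n\log n)\le cn^2$ satisfies
\[
\PP\big(\nj{\vz,\vx}^2>q\big)\le e^{-cn}.
\]
\end{theorem}

For problem \eqref{problem}, the AMP threshold is
\[
\alpha_*=\sup_{0<q<1}\frac{q}{(1-q)J(q)} .
\]
We check in Section \ref{sec:num} that $\alpha_*>1$; its numerical value is about $1.13$ \cite{BKMMZ,MLKZ}. For $\alpha<\alpha_*$, let $q_*(\alpha)<1$ be the infimum of the $q$ that satisfy \eqref{cond}. Applying Theorem \ref{main} with such a $q$ below $q_*(\alpha)+\eta$ gives the following.

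\begin{corollary}\label{cor}
Consider problem \eqref{problem} with $m\le\alpha n$ and $\alpha<\alpha_*$. For every $\eta>0$ there is $c>0$ such that, for all large $n$, every $p$-pass algorithm with $s$ bits and $p^2(s+n\log n)\le cn^2$ has $\nj{\vz,\vx}^2\le q_*(\alpha)+\eta$ with probability at least $1-e^{-cn}$.
\end{corollary}

In part of the hard phase, the bound extends to many more passes.

\begin{theorem}\label{second}
Consider problem \eqref{problem} with $m\le\alpha n$ and $\alpha=1.07$. For every sufficiently large constant $K$ there is $c>0$ such that, for all large $n$, every block algorithm with $s\ge1$ and $Ts\le cn^2$ satisfies
\[
\PP\Big(\min_{t\in\R}\|t\vz-\vx\|<\tfrac17\Big)\le e^{-cn}.
\]
In particular, this holds for $p$-pass algorithms with $ps\le cn^2/K$.
\end{theorem}

\begin{remark}
A product with $A$ or $A^\top$ takes one pass and $O(n)$ numbers. So Corollary \ref{cor} covers every method that uses $O(n)$ numbers of $B\ge\log n$ bits and accesses $A$ through at most $c\sqrt{n/B}$ such products. Within this budget it includes \eqref{rwf}, its full-batch, truncated and accelerated versions, and initialization by power iteration.
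\end{remark}

\begin{remark}[Sharpness of $\alpha_*$]
The converse comes from known results. If $m/n\to\alpha>1/2$ in \eqref{problem}, then for a suitable bounded function $\mathcal T$, the top eigenvalue of $m^{-1}\sum_i\mathcal T(y_i)\va_i\va_i^\top$ separates from the others, and its eigenvector has a nonzero limiting correlation with $\vx$ \cite{LL,MM}. AMP with Lipschitz nonlinearities, started from this eigenvector, obeys its state evolution for any fixed number of steps \cite{MV}. With Lipschitz approximations of $\E[\zeta\mid\omega,y]$ it follows \eqref{se} as closely as desired. For $\alpha>\alpha_*$, each step of \eqref{se} multiplies $q_t/(1-q_t)$ by at least $\alpha/\alpha_*$. Thus any fixed accuracy is reached with $O(\log n)$ passes and $O(n\log n)$ bits.
\end{remark}

\begin{remark}[Sharpness of $n^2$]
If $m/n\to\alpha>1$, one pass with $O(n^2)$ bits gives any fixed accuracy $\eta$ with high probability. Store $A$ and $\vy$ rounded to the nearest multiples of a small constant $\rho$, and minimize the rounded amplitude residual over a $\rho$-net of $\mathcal S^{n-1}$. The rounding errors of $A$ are independent, centered and bounded by $\rho$, so their operator norm is $O(\rho\sqrt m)$. Hence the output satisfies $\||A\vz|-\vy\|\le C\rho\sqrt m$. Conditioning on $A\vx$ shows that a fixed unit vector with $\dist(\vz,\vx)\ge\eta$ does so with probability at most $(C'\rho/\eta)^m$. The net has at most $(3/\rho)^n$ points, so a union bound applies when $\rho$ is small.
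\end{remark}

\section{Proof of main results}\label{sec:proof}
Put
\[
v=1-q,\qquad\delta=K^{-1/2},\qquad R=\lceil n/K\rceil,
\]
where $q=48/49$ in the case of Theorem \ref{second}. The letters $C,C_1$ denote constants that depend only on $\alpha$ and $q$, and \emph{not} on $K$. We take $K$ large and then $n$ large. For $0<\lambda\le v/4$ define, in the notation of \eqref{fisher},
\begin{equation}\label{Z}
Z(\lambda)=\E\Big[\sup_{\rho\in\R}\E\big[e^{\lambda(2\rho\zeta-\rho^2)}\mid\omega,y\big]\Big]\ge1 .
\end{equation}

\subsection{Decoupling and the extended algorithm}
By conditioning on its internal randomness, we may assume that the algorithm is deterministic.

We may also assume that it uses only a finite quantization of each $y_i$. To see this, take finite quantizations $y_i^{(l)}$ that increase to the Borel $\sigma$-field. By martingale convergence, a bounded Borel function of $(\vy,A_j)$ is a limit in probability of Borel functions of $(\vy^{(l)},A_j)$, and similarly for functions of $\vy$ alone. There are finitely many message histories. Hence there are block algorithms with the same parameters that use only $\vy^{(l)}$ and whose outputs converge in probability to $\vz$. The condition $\nj{\vz,\vx}^2>q$ is open, so a bound that is uniform in $l$ passes to the limit. By the tower property, quantizing $y$ can only decrease $Z(\lambda)$.

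From now on $y_i$ denotes the quantized observation and $Q(y\mid u)$ its law given $\nj{\va_i,\vx}=u$, while $Z(\lambda)$ still refers to the original model. For vectors we write $Q(\vy\mid\vu)=\prod_iQ(y_i\mid u_i)$. Let $\PP_\vy,\E_\vy$ refer to the experiment in which $A$ and $\vx$ have their usual law, but the algorithm is given the \emph{fixed} vector $\vy$. For every event $\mathcal E$ determined by $(\vy,A,\vx)$,
\begin{equation}\label{decouple}
\PP(\mathcal E)=\sum_\vy\E_\vy\big[\one_{\mathcal E}\,Q(\vy\mid A\vx)\big].
\end{equation}
Let $n_+=(\sqrt n+\sqrt b+\delta\sqrt n)^2\le(1+C\delta)n$. By Lemma \ref{gauss}, the event
\[
\G=\big\{\|A_j\|^2\le n_+\text{ and }\|A_j\vx\|\le\sqrt b+\delta\sqrt n\text{ for all }j\big\}
\]
has probability at least $1-2Ke^{-\delta^2n/2}$.

For the analysis we extend the algorithm. The extended algorithm writes on a public \emph{record}. It maintains a subspace $W$, initially $\{\bm0\}$, with an orthonormal basis $\vw_1,\vw_2,\ldots$ that grows with it. We write $W_j\subset W$ for the subspace on which $A_j$ has been recorded. The algorithm runs in \emph{cycles}. In each cycle one block $j$, determined by the record, is active.
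\begin{enumerate}
\item[(i)] The restriction of $A_j$ to $W$ is recorded.
\item[(ii)] A prescribed number of bits, computed from $A_j$ and the record, is recorded. Some vectors determined by the record are then adjoined to $W$, and $A_j$ is recorded on them.
\item[(iii)] Two-dimensional planes are adjoined to $W$ one at a time, and $A_j$ is recorded on them. Everything recorded in this step depends only on $A_j$ and the record.
\item[(iv)] The vector $P_W\vx$ is recorded.
\end{enumerate}
The run stops early with a \emph{hit} if $\|P_W\vx\|^2>q$ after step (iv). It stops with an \emph{overflow} as soon as $R$ planes have been adjoined in total.

Call a law of $A_j$ \emph{$\Delta$-dense} if, for every $n\times2$ matrix $U$ with orthonormal columns in $W_j^\perp$, the law of $A_jU$ is at most $e^\Delta$ times the standard Gaussian law.

\begin{lemma}\label{dense}
Let $0<\Delta\le n/K$. Suppose that there are at most $N$ cycles, that the steps {\rm(ii)} record at most $S$ bits and adjoin at most $R$ vectors in total, and that
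\begin{equation}\label{budget}
R\Delta\ge C_1(S+N+n).
\end{equation}
Then step {\rm(iii)} can be defined so that the following hold.
\begin{enumerate}
\item[(a)] When the run stops, complete the basis of $W$ to an orthonormal basis of $\R^n$ by a fixed rule, and put $\xi_l=\nj{\vw_l,\vx}$. Under each $\PP_\vy$, the vector $\vxi$ is uniform on $\mathcal S^{n-1}$ and independent of $A$.
\item[(b)] Under each $\PP_\vy$, initially and after every completed cycle, the blocks are independent and $\Delta$-dense conditionally on $\vxi$ and the record.
\item[(c)] $\PP(\{\text{overflow}\}\cap\G)\le e^{-n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{sec:dense}.
\end{proof}

In both applications we append a round $T+1$, with block $1$ and an empty message, in which step (ii) adjoins the output $\vz$ to $W$. Then $\nj{\vz,\vx}^2>q$ forces a hit or an overflow. So it suffices to show that $\PP(\mathcal H_{j_*}\cap\G)$ is exponentially small for each $j_*$, where $\mathcal H_{j_*}$ is the event of a hit while block $j_*$ is active.

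At the time of the hit put
\[
\vh_j=A_jP_{W_j}\vx,\qquad V_j=1-\|P_{W_j}\vx\|^2 .
\]
The final record and $\vxi$ determine $\vx$. By Lemma \ref{dense}(b), for all nonnegative functions $f_j$ determined by them,
\begin{equation}\label{master}
\E_\vy\Big[\prod_jf_j(A_j\vx)\,\Big|\,\vxi,\text{record}\Big]\le e^{K\Delta}\prod_j\int f_j(\vu)\,\gamma_{V_j}(\vu-\vh_j)\,d\vu .
\end{equation}
On $\mathcal H_{j_*}$ we have $V_j\ge v$ for $j\ne j_*$. Since $\dim W\le3R$, we also have
\[
V(\vxi):=1-\sum_{l\le4R}\xi_l^2\le V_{j_*}<v .
\]
Put $\Lambda=V(\vxi)^{-b/2}\one\{V(\vxi)<v\}$. For the last active block we use only the crude bound
\begin{equation}\label{last}
\gamma_{V_{j_*}}(\vu-\vh_{j_*})\le e^{C\delta n}\Lambda\,\gamma_1(\vu)\qquad\text{if }\|\vu\|\le\sqrt b+\delta\sqrt n .
\end{equation}
By Lemma \ref{beta} with $r=4R$,
\begin{equation}\label{prior}
\E_\vy\Lambda\le v^{n/2}e^{C\delta n}.
\end{equation}

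\subsection{The message passing barrier}
For Theorem \ref{main}, set
\[
\Delta=\frac{\delta n}{T+1+K},\qquad\theta=\frac{\delta^2}{K^2(T+1)} .
\]
Each block carries a number $\sigma_j$ and vectors $\vo_j,\vr_j\in\R^{\mathcal I_j}$, all determined by the record. Initially $\sigma_j=1$ and $\vo_j=\vr_j=\bm0$. Round $k$, with $j=j_k$, is carried out as follows.

Let $\vx^-$ be the value of $P_W\vx$ when the round begins. At that moment put $\ve=\vx^--P_{W_j}\vx$ and $\kappa=\|\ve\|^2$. Step (i) of the first cycle reveals $\vg=A_j\ve$, and we update
\begin{equation}\label{catchup}
\vo_j\leftarrow\vo_j+\vg+\kappa\vr_j,\qquad\sigma_j\leftarrow\sigma_j-\kappa .
\end{equation}
Step (ii) of the first cycle records $M_k$. In addition, step (ii) of \emph{every} cycle of the round records, and adjoins to $W$, the point of a fixed $n^{-2}$-net of $\mathcal S^{n-1}$ nearest to the direction of
\[
A_j^\top\big(\vr_j+A_j\vd/\sigma_j\big).
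\]
Here $\vd$ is the most recently recorded value of $P_W\vx$, minus $\vx^-$. If the displayed vector vanishes, any net point is used. The round ends with the first cycle in which $\|P_W\vx\|^2$ grows by at most $\theta$. With the final value of $\vd$, we then update
\begin{equation}\label{own}
\vr_j\leftarrow\vr_j+A_j\vd/\sigma_j .
\end{equation}

By induction, between rounds we have
\begin{equation}\label{invariant}
A_jP_{W_j}\vx=\vo_j+\sigma_j\vr_j,\qquad\sigma_j=1-\|P_{W_j}\vx\|^2+o_j,
\end{equation}
where $o_j$ is the sum of $\|\vd\|^2$ over the completed rounds of block $j$. Thus $\sum_jo_j\le1$. Just after \eqref{catchup} we have $\sigma_j=1-\|\vx^-\|^2+o_j$, so $v\le\sigma_j\le1$ at all times.

There are at most $N=T+1+1/\theta=(1+K^3)(T+1)$ cycles. The net can be taken with at most $(3n^2)^n$ points, so $S\le Ts+CNn\log n$. Also $R\Delta\ge\delta^3n^2/(T+1+K)$. If $T^2(s+n\log n)\le cn^2$ with $c=c(\alpha,q,K)$ small, then \eqref{budget} holds, $T\le\sqrt n$, and $N+1\le R$. So Lemma \ref{dense} applies.

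Fix $j_*$ and define
\[
\Gamma=\prod\exp\Big(-\nj{\vr_j,\vg}-\frac\kappa2\|\vr_j\|^2\Big).
\]
The product runs over all updates \eqref{catchup} made so far with $j\ne j_*$, and each factor uses the values at the time of that update.

\begin{lemma}\label{energy}
Let $0<\lambda\le v/4$. On $\mathcal H_{j_*}\cap\G$, the following hold at the time of the hit:
\begin{gather}
|\nj{\vr_j,A_j\vx-\vh_j}|\le C\delta n/K\qquad(j\ne j_*),\label{orth}\\
\sum_{j\ne j_*}\Big(\frac{\sigma_j}2-\lambda\Big)\|\vr_j\|^2\le\log\Gamma+\frac n2\log\frac1v-\frac{\lambda q}{v}\,n+C\delta n .\label{en}
\end{gather}
\end{lemma}
\begin{proof}
See Section \ref{sec:energy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{cond} and Lemma \ref{expand}, we can fix $\lambda\in(0,v/4]$, independent of $K$, such that
\begin{equation}\label{gap}
\alpha\log Z(\lambda)<\lambda q/v .
\end{equation}
Put $\lambda'=\lambda-2\lambda^2/v>0$. For $\sigma\in[v,1]$ define
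\begin{gather*}
\ell_\sigma(\omega,y)=\int Q(y\mid u)\gamma_\sigma(u-\omega)\,du,\\
F_v(\omega,y)=\sup_{\rho\in\R}\ell_v(\omega+2\lambda\rho,y)e^{-\lambda'\rho^2},\qquad F_\sigma=\gamma_{\sigma-v}*F_v,
\end{gather*}
where the convolution is in $\omega$. Since $\ell_\sigma=\gamma_{\sigma-v}*\ell_v$,
\begin{equation}\label{F1}
\ell_\sigma(\omega+2\lambda\rho,y)e^{-\lambda'\rho^2}\le F_\sigma(\omega,y)\qquad\text{for all }\rho .
\end{equation}
Completing the square gives
\[
\gamma_v(u-\omega)\,e^{\lambda(2\rho(u-\omega)/v-\rho^2)}=\gamma_v(u-\omega-2\lambda\rho)\,e^{-\lambda'\rho^2}.
\]
Therefore $\sum_yF_1(0,y)$ equals the quantity \eqref{Z} for the quantized model, and
\begin{equation}\label{F2}
\sum_yF_1(0,y)\le Z(\lambda).
\end{equation}

\emph{The likelihood at the hit.} Let $j\ne j_*$. By \eqref{invariant}, for every $\vu$,
\[
\vu-\vo_j-2\lambda\vr_j=(\vu-\vh_j)+(\sigma_j-2\lambda)\vr_j .
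\]
Consequently
\[
\frac{\gamma_{\sigma_j}(\vu-\vh_j)}{\gamma_{\sigma_j}(\vu-\vo_j-2\lambda\vr_j)}=\exp\Big(\frac{(\sigma_j-2\lambda)^2}{2\sigma_j}\|\vr_j\|^2+\Big(1-\frac{2\lambda}{\sigma_j}\Big)\nj{\vr_j,\vu-\vh_j}\Big).
\]
Since $\sigma_j\ge v$, we have $(\sigma_j-2\lambda)^2/(2\sigma_j)\le(\sigma_j/2-\lambda)-\lambda'$. Since $\sigma_j=V_j+o_j$ and $V_j\ge v$, we also have $\gamma_{V_j}\le e^{bo_j/(2v)}\gamma_{\sigma_j}$.

Let $f_j(\vu)$ be $\prod_{i\in\mathcal I_j}Q(y_i\mid u_i)$ times the indicator that $|\nj{\vr_j,\vu-\vh_j}|$ obeys the bound in \eqref{orth}. Write $\omega_i$, $i\in\mathcal I_j$, for the entries of $\vo_j$. Applying \eqref{F1} in each coordinate gives
\[
\int f_j(\vu)\gamma_{V_j}(\vu-\vh_j)\,d\vu\le\exp\Big(\frac{bo_j}{2v}+\frac{C\delta n}K+\Big(\frac{\sigma_j}2-\lambda\Big)\|\vr_j\|^2\Big)\prod_{i\in\mathcal I_j}F_{\sigma_j}(\omega_i,y_i).
\]
For block $j_*$, let $f_{j_*}(\vu)$ be $\prod_{i\in\mathcal I_{j_*}}Q(y_i\mid u_i)$ times the indicator of $\|\vu\|\le\sqrt b+\delta\sqrt n$. By \eqref{last} and by \eqref{F1} with $\rho=0$, its integral is at most $e^{C\delta n}\Lambda\prod_{i\in\mathcal I_{j_*}}F_1(0,y_i)$.

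On $\mathcal H_{j_*}\cap\G$ we have $Q(\vy\mid A\vx)=\prod_jf_j(A_j\vx)$, and \eqref{en} holds. The latter is a condition on the record alone. Hence \eqref{master} yields
\begin{equation}\label{athit}
\E_\vy\big[\one_{\mathcal H_{j_*}\cap\G}\,Q(\vy\mid A\vx)\big]\le v^{-n/2}\,e^{C\delta n-\lambda qn/v}\;\E_\vy[\Lambda X],
\end{equation}
where $X$ is the final value of the process
\[
X=\Gamma\prod_{j\ne j_*}\prod_{i\in\mathcal I_j}F_{\sigma_j}(\omega_i,y_i)\prod_{i\in\mathcal I_{j_*}}F_1(0,y_i).
\]

\emph{The expectation of $X$.} This process changes only at updates \eqref{catchup} with $j\ne j_*$ and $\kappa>0$. Condition on $\vxi$ and on the record just before such an update. The vector $\ve$ is then known and orthogonal to $W_j$. By Lemma \ref{dense}(b), $\vg$ has a density at most $e^\Delta\gamma_\kappa$. Moreover,
\[
\gamma_\kappa(\vg)\,e^{-\nj{\vr_j,\vg}-\kappa\|\vr_j\|^2/2}=\gamma_\kappa(\vg+\kappa\vr_j),\qquad\gamma_\kappa*F_{\sigma_j-\kappa}=F_{\sigma_j}.
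\]
So the conditional expectation of $X$ after the update is at most $e^\Delta$ times its value before. There are at most $T+1$ updates, and therefore
\[
\E_\vy[X\mid\vxi]\le e^{\delta n}\prod_{i=1}^mF_1(0,y_i).
\]

The variable $\Lambda$ depends only on $\vxi$. We insert the last bound and \eqref{prior} into \eqref{athit}, and sum over $\vy$ using \eqref{decouple} and \eqref{F2}. This gives
\[
\PP(\mathcal H_{j_*}\cap\G)\le\exp\Big(n\Big[\alpha\log Z(\lambda)-\frac{\lambda q}v+C\delta\Big]\Big).
\]
By \eqref{gap}, the bracket is negative when $K=\delta^{-2}$ is large enough. No bound above depends on the quantization, so the theorem follows.
\end{proof}

\subsection{The quadratic bound}
\begin{proof}[Proof of Theorem \ref{second}]
Here $v=1/49$, and the event in the theorem is $\nj{\vz,\vx}^2>q$. Carry out each round as a single cycle whose step (ii) records $M_k$, and take $\Delta=\delta n/K$. Then $N=T+1$ and $S=Ts$, so \eqref{budget} holds when $Ts\le cn^2$ with $c$ small. Define
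\begin{equation}\label{psi}
\begin{gathered}
G(t)=\sup_{h\in\R}\log\big(e^{-(t-h)^2/2}+e^{-(t+h)^2/2}\big),\\
\psi(u)=\tfrac12u^2+\log\tfrac72+G(7|u|).
\end{gathered}
\end{equation}
For all $h\in\R$ and $\sigma\ge v$,
\begin{equation}\label{sym}
\tfrac12\big(\gamma_\sigma(u-h)+\gamma_\sigma(u+h)\big)\le\gamma_1(u)e^{\psi(u)} .
\end{equation}
For $\sigma=v$ this is the definition of $\psi$, and for larger $\sigma$ it follows by convolution in $h$. Taking $\sigma=1$ and $h=0$ shows that $\psi\ge0$.

Let $\bar\psi=\int\psi\gamma_1$. Since $0\le G\le\log2$, Bernstein's inequality shows that the event
\[
\G'=\Big\{\sum_i\psi(\nj{\va_i,\vx})\le m\bar\psi+\delta n\Big\}
\]
fails with exponentially small probability. By Lemma \ref{dense}(b), inequality \eqref{master} also holds for a joint function of $A\vx$. We apply it to $Q(\vy\mid\vu)$ times the indicators of the conditions that $\G$ and $\G'$ impose on $\vu=A\vx$. This function is invariant under sign changes of the coordinates. So we may use \eqref{sym} in the blocks $j\ne j_*$ and \eqref{last} in block $j_*$, which gives
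\[
\E_\vy\big[\one_{\mathcal H_{j_*}\cap\G\cap\G'}\,Q(\vy\mid A\vx)\big]\le e^{m\bar\psi+C\delta n}\;\E_\vy[\Lambda]\int Q(\vy\mid\vu)\gamma_1(\vu)\,d\vu .
\]
Summing over $\vy$ and using \eqref{prior}, we obtain
\[
\PP(\mathcal H_{j_*}\cap\G\cap\G')\le\exp\big(n[1.07\,\bar\psi-\log7+C\delta]\big).
\]
By Lemma \ref{number}, the bracket is negative for large $K$.
\end{proof}

\section{Numerical values of the thresholds}\label{sec:num}
The value $1.13$ is quoted from \cite{BKMMZ,MLKZ} and is not used in any proof. The two bounds below are obtained analytically.

\begin{lemma}
For problem \eqref{problem}, $\alpha_*>1$.
\end{lemma}
\begin{proof}
Let $v=1-q$. Given $(\omega,y)$, the variable $u$ equals $\pm y$ and has mean $y\tanh(y\omega/v)$. Since $\E\zeta^2=1/v$,
\[
vJ(q)=1-v^{-1}\,\E\big[y^2/\cosh^2(y\omega/v)\big].
\]
The event that $|\omega|\le\sqrt v$ and $2\sqrt v\le u-\omega\le3\sqrt v$ has probability at least a constant times $\sqrt v$. On this event $y^2\ge v$ and $|y\omega/v|\le4$. Hence $vJ(q)\le1-c\sqrt v$ for an absolute constant $c>0$. This is less than $q=1-v$ when $v$ is small.
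\end{proof}

\begin{lemma}\label{number}
The function $\psi$ in \eqref{psi} satisfies $1.07\int\psi\gamma_1<\log7$.
\end{lemma}
\begin{proof}
For $0\le t\le1$, the inequality $\cosh(th)\le e^{h^2/2}$ gives $G(t)=\log2-t^2/2$.

For larger $t$, let $H(w)=-w\log w-(1-w)\log(1-w)$ and $a=w(1-w)$. The variational formula for the logarithm of a sum gives $G(t)=\max_{w\in[0,1]}[H(w)-2t^2a]$. We have $H(w)/a+\log a=k(w)+k(1-w)$, where
\[
k(w)=\frac{w\log(1/w)}{1-w}=\int_0^\infty\frac{w\,d\tau}{(w+\tau)(1+\tau)}
\]
is concave. Hence $k(w)+k(1-w)\le2k(1/2)=\log4$, that is, $H(w)\le a\log(4/a)$. Maximizing over $a>0$ gives $G(t)\le4e^{-1-2t^2}$.

With $\Phi$ the standard normal distribution function,
\[
\int_0^\infty G(t)\,dt\le\log2-\frac16+\frac4e\sqrt{\frac\pi2}\,\big(1-\Phi(2)\big)<0.569 .
\]
For $u\sim\mathcal N(0,1)$, the density of $|u|$ is at most $\sqrt{2/\pi}$, so $\E G(7|u|)<0.065$. Thus $\int\psi\gamma_1<\frac12+\log\frac72+0.065<1.8178$. Finally, $1.07\times1.8178<1.9451<\log7$.
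\end{proof}

\section{Conclusion and discussion}\label{sec:disc}
For real Gaussian phase retrieval, no change of loss, step size or initialization can take a block method such as \eqref{rwf} below the AMP threshold, as long as $p^2(s+n\log n)$ is a small multiple of $n^2$. The hard phase is therefore a true obstacle for such methods, although the noiseless problem can be solved there in polynomial time.

Three restrictions remain. (i) Between $1.07$ and $\alpha_*$, our condition involves $p^2s$ rather than $ps$, because each update \eqref{catchup} costs a factor $e^\Delta$. We do not know whether $ps=\Omega(n^2)$ is needed in this range. (ii) The partition into blocks is fixed, so methods that visit single measurements in a new order on every pass are not covered. (iii) The proof uses real Gaussian measurements and a uniform signal. We have not treated structured measurements or sparse priors.

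\section{Preliminaries}\label{sec:prelim}
\begin{lemma}[{\cite[Theorem II.13]{DS}}]\label{gauss}
If $B$ is a $k\times n$ matrix with independent standard Gaussian entries and $t\ge0$, then $\PP(\|B\|>\sqrt n+\sqrt k+t)\le e^{-t^2/2}$. Likewise, by Gaussian concentration, a standard Gaussian vector in $\R^k$ has norm larger than $\sqrt k+t$ with probability at most $e^{-t^2/2}$.
\end{lemma}

\begin{lemma}\label{beta}
Let $\vxi$ be uniform on $\mathcal S^{n-1}$, let $r\ge2$ be even, and let $V=1-\sum_{l\le r}\xi_l^2$. If $r+b+2\le n$, then
\[
\E\big[V^{-b/2}\one\{V<v\}\big]\le v^{(n-r-b)/2-1}(en/r)^{r/2}.
\]
\end{lemma}
\begin{proof}
The variable $V$ has the beta law with parameters $a=(n-r)/2$ and $k=r/2$. On $\{V<v\}$ we have $V^{-b/2}\le v^{a-1-b/2}V^{1-a}$. Finally,
\[
\E V^{1-a}=\frac{a(a+1)\cdots(a+k-1)}{k!}\le\frac{(n/2)^k}{k!}\le\Big(\frac{en}{r}\Big)^{k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{expand}
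As $\lambda\downarrow0$, $Z(\lambda)\le1+\lambda J(q)+o(\lambda)$.
\end{lemma}
\begin{proof}
Let $\Psi_\lambda$ be the supremum in \eqref{Z}, let $\bar\zeta=\E[\zeta\mid\omega,y]$, and let $\lambda_0=v/4$. We have $2\rho\zeta-\rho^2\le\zeta^2$. By convexity of the exponential, for $\lambda\le\lambda_0$,
\[
\frac{\Psi_\lambda-1}\lambda\le\frac{\E[e^{\lambda_0\zeta^2}\mid\omega,y]-1}{\lambda_0}.
\]
The right side is integrable, because $\zeta\sim\mathcal N(0,1/v)$. In particular, the conditional law of $\zeta$ is almost surely sub-Gaussian. So there is a finite $B=B(\omega,y)$ such that $\E[e^{t(\zeta-\bar\zeta)}\mid\omega,y]\le e^{Bt^2}$ for all $t$. When $4B\lambda<1$,
\[
\Psi_\lambda\le\sup_\rho e^{2\lambda\rho\bar\zeta-\lambda(1-4B\lambda)\rho^2}=e^{\lambda\bar\zeta^2/(1-4B\lambda)} .
\]
Hence $\limsup_{\lambda\downarrow0}(\Psi_\lambda-1)/\lambda\le\bar\zeta^2$ almost surely. The reverse Fatou lemma completes the proof.
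\end{proof}

\section{Proof of Lemma \ref{dense}}\label{sec:dense}
Until Section \ref{sec:transfer}, we fix $\vy$ and work under $\PP_\vy$.

\subsection{The conditional law given the record}
For any definition of step (iii), the vector $\vw_l$ is a function of $A$ and $\xi_1,\ldots,\xi_{l-1}$. By induction on $l$, given these variables, the component of $\vx$ orthogonal to $\vw_1,\ldots,\vw_{l-1}$ is uniform on its sphere. So $\xi_l$ has the conditional law of the $l$-th coordinate of a uniform unit vector, whatever $A$ is. This proves (a).

We may therefore regard $\vxi$ as external randomness, of which step (iv) reads some further coordinates. Every other recorded item is a function of one block and the earlier record. By induction, the blocks remain independent given the record, and further conditioning on $\vxi$ does not change their laws.

The conditional law of $A_j$ has the following form. Take the Gaussian law conditioned on the recorded restriction of $A_j$ to $W_j$, restrict it to a Borel set, and normalize. Let $\pi_j\in(0,1]$ be the conditioned Gaussian measure of this set. Initially $\pi_j=1$. Steps (i) and (ii) consist of two kinds of operations.
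\begin{itemize}
\item Recording $k$ bits multiplies $\pi_j$ by the conditional probability $t$ of the observed value. By the Cauchy--Schwarz inequality, $\E\,t^{-1/2}\le2^{k/2}$.
\item Recording $H=A_jU$, where $U$ is determined by the record and has orthonormal columns in $W_j^\perp$, multiplies $\pi_j$ by $f(H)$. Here $f$ is the conditional density of $H$ relative to the standard Gaussian law. We have $\E f(H)^{-1/2}=\int f^{1/2}\gamma_1\le1$.
\end{itemize}

\subsection{Definition of step (iii)}
During this step $W_j=W$. Let $U_1,U_2,\ldots$ run through a countable dense set of orthonormal pairs in $W^\perp$, with each pair occurring infinitely often. Projecting and orthonormalizing rational vectors makes this choice measurable in $W$.

Let $\mathsf P$ be the current conditional law of $A_j$, and let $\Omega_1$ be the whole space. Given $\Omega_i$, put $t_i=\mathsf P(\Omega_i)$. Let $f_i$ be the density, relative to the standard Gaussian law, of the measure $\mathsf P(\Omega_i\cap\{A_jU_i\in\cdot\})$. We use the version obtained by integrating out the remaining Gaussian columns. Set
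\[
\Omega_{i+1}=\Omega_i\cap\{f_i(A_jU_i)\le e^\Delta t_i\},\qquad\Omega_\infty=\bigcap_i\Omega_i,\qquad t_\infty=\mathsf P(\Omega_\infty).
\]
A \emph{test} records the first index $I$ with $A_j\notin\Omega_{I+1}$, or $I=\infty$ if there is none.

If $I<\infty$, we adjoin the plane spanned by $U_I$, record $H=A_jU_I$, and start a new test. This multiplies $\pi_j$ by $f_I(H)>e^\Delta t_I$.

If $I=\infty$, step (iii) ends and $\pi_j$ is multiplied by $t_\infty$. The new law $\mathsf P(\cdot\mid\Omega_\infty)$ is $\Delta$-dense. Indeed, the measure $\mathsf P(\Omega_\infty\cap\{A_jU_i\in\cdot\})$ has density at most $e^\Delta t_i$. Each pair recurs infinitely often and $t_i\downarrow t_\infty$, so this density is at most $e^\Delta t_\infty$. The bound extends to all orthonormal pairs in $W^\perp$ by testing against bounded continuous nonnegative functions.

For an inactive block, neither the conditional law nor the subspace $W_j$ changes during the cycle. This proves (b).

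\subsection{Overflow under $\PP_\vy$}
In one test $\mathsf P(I=i)=t_i-t_{i+1}$, and so
\[
\E\,t_I^{-1/2}\le\int_{t_\infty}^1t^{-1/2}\,dt+t_\infty^{1/2}\le2 .
\]
It follows from the three moment bounds above that
\[
e^{\Delta\cdot\#\text{planes}/2}\;2^{-\#\text{bits}/2-\#\text{tests}}\prod_j\pi_j^{-1/2}
\]
is a nonnegative supermartingale that starts at $1$. Here only the bits of step (ii) are counted. Every test either adjoins a plane or ends a step (iii), so there are at most $R+N$ tests. Since $\pi_j\le1$, optional stopping gives
\begin{equation}\label{nullover}
\PP_\vy(\text{overflow})\le2^{S/2+R+N}e^{-R\Delta/2}=:\beta .
\end{equation}

\subsection{Overflow in the original experiment}\label{sec:transfer}
We need a bound that does not depend on the number of possible vectors $\vy$. This is the reason for using pairs of directions in the definition of $\Delta$-density. Put $b_j=|\mathcal I_j|$ and
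\[
\chi_j(\vu)=\one\{\|\vu\|\le\sqrt b+\delta\sqrt n\}\prod_{i\in\mathcal I_j}Q(y_i\mid u_i).
\]
Let $\mathcal O_l$ be the event of an overflow in cycle $l$. Condition on the record at the start of that cycle, write $\E'$ and $\PP'$ for the resulting expectation and probability, and let $j$ be the active block. Now $\mathcal O_l$ depends only on $A_j$. The vector $\vx-P_W\vx$ is independent of $A$ and uniform on a sphere in $W^\perp$ of squared radius at least $v$.

For every inactive block $j'$ and every value of $\vx$, $\Delta$-density gives
\[
\E'[\chi_{j'}(A_{j'}\vx)\mid\vx]\le e^\Delta v^{-b_{j'}/2}\int\chi_{j'} .
\]
For the active block, let $\vx'$ be a conditionally independent copy of $\vx$. Averaging over $\vx$ first, and applying the Cauchy--Schwarz inequality in $A_j$, we get
\[
\E'[\one_{\mathcal O_l}\chi_j(A_j\vx)]\le\PP'(\mathcal O_l)^{1/2}\,\E'[\chi_j(A_j\vx)\chi_j(A_j\vx')]^{1/2}.
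\]
Let $\rho$ be the cosine of the angle between the components of $\vx$ and $\vx'$ in $W^\perp$. Their components in $W_j^\perp\supset W^\perp$ have Gram determinant at least $v^2(1-\rho^2)$. By $\Delta$-density,
\[
\E'[\chi_j(A_j\vx)\chi_j(A_j\vx')]\le e^\Delta v^{-b_j}\,\E'\big[(1-\rho^2)^{-b_j/2}\big]\Big(\int\chi_j\Big)^2 .
\]
Let $n'=\dim W^\perp$, so that $n'\ge n-3R\ge b+3$. The density of $\rho$ is at most $\sqrt n\,(1-\rho^2)^{(n'-3)/2}$. Hence the expectation on the right is at most $2\sqrt n$.

We multiply these bounds, using $K\Delta\le n$. Averaging over the record with Jensen's inequality and \eqref{nullover} gives
\[
\E_\vy\big[\one_{\mathcal O_l\cap\G}\,Q(\vy\mid A\vx)\big]\le e^{Cn}\beta^{1/2}\prod_{j=1}^K\int\chi_j .
\]
The sum of the last product over $\vy$ is a product of volumes of balls. A ball of radius $t$ in $\R^k$ has volume at most $(2\pi)^{k/2}e^{t^2/2}$, and $K(\sqrt b+\delta\sqrt n)^2=(\sqrt{2\alpha}+1)^2n$. So this sum is at most $e^{Cn}$. By \eqref{decouple},
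\[
\PP(\{\text{overflow}\}\cap\G)\le Ne^{Cn}\beta^{1/2}.
\]
This is at most $e^{-n}$ when the constant $C_1$ in \eqref{budget} is large enough, which proves (c).\qed

\section{Proof of Lemma \ref{energy}}\label{sec:energy}
We work on $\mathcal H_{j_*}\cap\G$. All rounds of the blocks $j\ne j_*$ that have begun before the hit are complete, and we consider only these rounds.

\subsection{The cross terms}
We first show that, at the end of each round of block $j$,
\begin{equation}\label{near}
\|P_{W_j^\perp}A_j^\top\vr_j\|\le Cn\sqrt\theta .
\end{equation}
Let $\tilde\vr$ be the vector $\vr_j+A_j\vd/\sigma_j$ used in step (ii) of the last cycle of the round. It is a sum of at most $T+1$ vectors of norm at most $\sqrt{n_+}/v$. The adjoined net point lies in $W_j$, so
\[
\|P_{W_j^\perp}A_j^\top\tilde\vr\|\le n^{-2}(T+1)\,n_+/v\le n_+\sqrt\theta/v,
\]
where we used $T\le\sqrt n$ and that $n$ is large. In the last cycle $\vd$ changes by a vector of squared norm at most $\theta$. So the updated vector $\vr_j$ satisfies $\|A_j^\top(\vr_j-\tilde\vr)\|\le n_+\sqrt\theta/v$. This proves \eqref{near}, which also holds initially because $\vr_j=\bm0$.

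Since $A_j\vx-\vh_j=A_jP_{W_j^\perp}\vx$ and $\sqrt\theta\le\delta/K$, inequality \eqref{orth} follows from \eqref{near}.

Now consider any round of block $j$, and write $\vr$ for the value of $\vr_j$ at its start. Both $\ve$ and the final $\vd$ are orthogonal to the subspace $W_j$ at that time. By \eqref{near},
\[
|\nj{\vr,\vg}|+|\nj{\vr,A_j\vd}|\le Cn\sqrt\theta\,(\|\ve\|+\|\vd\|).
\]
Over the rounds of one block, the vectors $\ve$ and $\vd$ are successive orthogonal increments of $P_W\vx$. Their squared norms therefore sum to at most $1$. By the Cauchy--Schwarz inequality, the sum over all blocks and rounds satisfies
\begin{equation}\label{cross}
\sum\big(|\nj{\vr,\vg}|+|\nj{\vr,A_j\vd}|\big)\le CKn\sqrt{2\theta(T+1)}\le C\delta n .
\end{equation}

\subsection{Summation over the rounds}
In a given round, let $\sigma$ be the value of $\sigma_j$ after \eqref{catchup}, so that its previous value is $\sigma+\kappa$. Let $\vr'=\vr+A_j\vd/\sigma$, as in \eqref{own}. Expanding the square gives
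\begin{multline*}
\Big(\frac\sigma2-\lambda\Big)\|\vr'\|^2-\Big(\frac{\sigma+\kappa}2-\lambda\Big)\|\vr\|^2\\
=-\frac\kappa2\|\vr\|^2+\Big(1-\frac{2\lambda}\sigma\Big)\nj{\vr,A_j\vd}+\phi(1/\sigma)\,\|A_j\vd\|^2,
\end{multline*}
where $\phi(t)=t/2-\lambda t^2$. The left side telescopes over the rounds of each block. By \eqref{cross} and the definition of $\Gamma$,
\begin{equation}\label{tele}
\sum_{j\ne j_*}\Big(\frac{\sigma_j}2-\lambda\Big)\|\vr_j\|^2\le\log\Gamma+\sum\phi(1/\sigma)\|A_j\vd\|^2+C\delta n .
\end{equation}

Since $\lambda\le v/4$, the function $\phi$ is nonnegative and increasing on $[0,1/v]$. During the round, $\|P_W\vx\|^2$ moves across the interval
\[
D=\big[\|\vx^-\|^2,\ \|\vx^-\|^2+\|\vd\|^2\big].
\]
This interval lies in $[0,q]$, because the round ended without a hit. For $t\in D$ we have $\sigma\ge1-\|\vx^-\|^2\ge1-t\ge v$. Together with $\|A_j\vd\|^2\le n_+\|\vd\|^2$, this gives
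\[
\phi(1/\sigma)\|A_j\vd\|^2\le n_+\int_D\phi\Big(\frac1{1-t}\Big)\,dt .
\]
The intervals of different rounds have disjoint interiors. So the sum in \eqref{tele} is at most
\[
n_+\int_0^q\Big(\frac1{2(1-t)}-\frac\lambda{(1-t)^2}\Big)dt=n_+\Big(\frac12\log\frac1v-\frac{\lambda q}v\Big).
\]
Since $n_+\le(1+C\delta)n$, this proves \eqref{en}.\qed

\end{document}
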